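# When a shutdown risk removes the cost of moral hazard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a shutdown that the agent can neither cause nor prevent change the cost of giving him incentives? Martin and Villeneuve showed that a shutdown independent of the output noise only adds a risk-sharing term to the Holmström–Milgrom contract. We let its hazard rate be a nonincreasing function $\lambda$ of a Brownian index that neither party observes and that has correlation $\rho\in(0,1)$ with the noise. Liability is unlimited. Both absolute risk aversions are bounded, and the agent's is bounded away from zero. We assume either that effort is bounded, or that the agent has exponential utility with risk aversion $\gamma_A>1/\kappa$, where $\kappa a^2/2$ is the cost of effort. We prove that the first-best value can be approached if and only if the unit increments of $\lambda$ are unbounded. This criterion does not involve $\rho$, and first-passage and exponential hazards satisfy it. When both utilities are exponential, the limit of the value as $\rho\downarrow0$ is explicit: it is the first-best value if the criterion holds, and the Martin–Villeneuve value otherwise.

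## 1. Introduction

A business is rarely closed by an event that leaves no trace in its accounts. An epidemic keeps customers away before it leads to a lockdown, and a drought lowers yields before it leads to a ban on irrigation. A manager has no influence on such events. Yet the forces that bring a closure nearer are also part of the noise that hides his effort. If he reports disastrous results and the closure does not come, the owner may doubt that bad luck is to blame. This paper asks how much that doubt is worth.

Two classical results frame the question. Mirrlees [11] showed that when effort is chosen once and observed with Gaussian noise, rare and severe penalties bring the principal arbitrarily close to the first best. Holmström and Milgrom [6] showed that this fails when the agent watches the output and adjusts his effort continuously. Moral hazard is then costly, and with exponential utilities a linear wage is optimal. Müller [12] recovered the first best, through spot checks, when effort can be revised only at discrete dates.

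Martin and Villeneuve [10] added to the Holmström–Milgrom model a shutdown that is independent of both the effort and the noise. They found that the optimal wage is linear in the output and in the lifetime of the contract, with unchanged incentives. Random horizons are also studied by Lin, Ren, Touzi and Yang [9], and by Gennaro and Mastrolia [4] for delegated portfolios. Sannikov [13] studies efforts with delayed effects under limited liability. Holmström's informativeness principle [5] suggests that a shutdown correlated with the noise should be of some use to the principal, but does not say how much.

We keep the shutdown independent of the agent's actions and allow it to depend on the noise. Its hazard rate is $\lambda(\xi_t)$, where $\lambda$ is nonincreasing and $\xi$ is a hidden Brownian index with correlation $\rho$ to the noise. This covers intensity models as in Lando [8], and first-passage models as in Black and Cox [1] or, with a hidden state, Duffie and Lando [3].

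Under the assumptions stated in the abstract, we obtain two results.

* **A sharp criterion (Theorem 4.1).** For every $\rho\in(0,1)$, the cost of moral hazard is zero if $\lambda$ has unbounded unit increments, and positive otherwise. In the first case we give explicit wages that approach the first best, and no wage attains it.
* **A dichotomy at independence (Theorem 5.1).** With exponential utilities, the value converges as $\rho\downarrow0$ to the first-best value in the first case, and to the value of [10] in the second. The law of the shutdown time does not vary with $\rho$.

For first-passage and exponential hazards, the independent model is therefore not an approximation of the weakly correlated one.

The use of rare penalties is Mirrlees's idea, and the use of many checking dates is close to [12]. The difficulty here is that the agent reacts continuously and can counter any test based on the output alone. If the index were observed, then $X_t-\xi_t/\rho$ would be a Gaussian signal of cumulative effort, with a noise that the agent does not see. The principal observes only a shutdown date. We show that survival through a sharp fall in output gives her access to the tail of this signal exactly when $\lambda$ has unbounded increments. We know of no earlier result of this kind.

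Section 2 presents the model and Section 3 the first-best benchmark. Section 4 proves the criterion. Section 5 treats weak correlation and discusses the results. The Appendix contains a construction needed for unbounded effort.

## 2. The Model

### 2.1 Probability setup

Fix $T>0$, $\kappa>0$ and $\rho\in[0,1)$. Put $k=1/\kappa$ and $\bar\rho=\sqrt{1-\rho^2}$. Under a probability $\mathbb P^0$, let $X$ and $B'$ be Brownian motions and let $\mathbf e$ be a unit exponential variable, all three independent. Let $\mathbb F$ be the augmented filtration of $X$. Let $\mathbb H$ be the augmented filtration of $(X,B')$, with $\mathbf e$ added at time $0$. Stochastic exponentials are denoted by $\mathcal E$.

Fix $A\in(k,\infty]$. An *effort* is a bounded $\mathbb F$-predictable process $a$ with $|a|\le A$, regarded as a nonanticipating functional of $X$. The setting of [10] is $A<\infty$. When $A=\infty$, efforts have no common bound. Set
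$$\frac{d\mathbb P^a}{d\mathbb P^0}=\mathcal E\Big(\int a\,dX\Big)_T,\qquad B_t=X_t-\int_0^ta_v\,dv .$$
Under $\mathbb P^a$, the noise $B$ and the process $B'$ are independent $\mathbb H$-Brownian motions, and $(B',\mathbf e)$ is independent of $X$.

Let $\lambda:\mathbb R\to[0,\infty]$ be nonincreasing and finite near $0$. The *index* and the *lifetime* of the contract are
$$\xi=\rho B+\bar\rho B',\qquad S=T\wedge\inf\Big\{t:\int_0^t\lambda(\xi_v)\,dv>\mathbf e\Big\}.$$
Thus $S>0$ almost surely, and for $t\le T$,
$$\mathbb P^a(S\ge t\mid X,B')=\exp\Big(-\int_0^t\lambda(\xi_v)\,dv\Big).\tag{2.1}$$
The output is $X$ stopped at $S$. Under $\mathbb P^a$, the symbols $B,\xi,S$ always refer to the effort $a$. The law of $(B,S)$ does not depend on $a$, so the agent has no influence on the shutdown. The law of $S$ does not depend on $\rho$ either. Neither party observes $\xi$.

**Definition.** The hazard $\lambda$ is *mild* if it is finite and
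$$\sup_x\,\big(\lambda(x)-\lambda(x+1)\big)<\infty .$$
Otherwise it is *steep*.

A constant $\lambda$ is mild and gives the basic model of [10]. The first passage of $\xi$ below a negative level is the steep case in which $\lambda=\infty$ below that level and $\lambda=0$ above it.

### 2.2 Principal-Agent Problem

The utilities $U_A,U_P$ are $C^2$ on $\mathbb R$, with positive derivatives. For some constants $0<\underline\gamma\le\bar\gamma$,
$$\underline\gamma\le-\frac{U_A''}{U_A'}\le\bar\gamma,\qquad 0\le-\frac{U_P''}{U_P'}\le\bar\gamma .$$
We normalize the reservation wage to $0$, and $U_A$ so that $U_A(+\infty)=0$ and $U_A(0)=-1$. The disutility $u=-U_A$ is then positive, decreasing and convex. Integrating the bounds on $u''$ gives
$$\underline\gamma\le-u'/u\le\bar\gamma.\tag{2.2}$$

A *wage* $W$ is a real Borel function of $(S,X_{\cdot\wedge S})$. The cost of effort, the agent's expected disutility and the principal's expected utility are
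$$C=\frac\kappa2\int_0^Sa_t^2\,dt,\qquad D_A(W,a)=\mathbb E^a[u(W-C)],\qquad J_P(W,a)=\mathbb E^a[U_P(X_S-W)].$$
An effort is *acceptable* if $D_A(W,a)\le1$. In that case $J_P$ is well defined in $[-\infty,\infty)$, by (3.1) below. An effort $a$ is an *$\varepsilon$-best reply* if $D_A(W,a)\le(1+\varepsilon)D_A(W,a')$ for every effort $a'$. The principal's value is
$$V(\rho)=\lim_{\varepsilon\downarrow0}\ \sup\big\{J_P(W,a):\ a\text{ is an acceptable $\varepsilon$-best reply to }W\big\}.$$

**Remark 2.1.** Past effort is a hidden state in this model, and we do not prove that every wage has an exact best reply. Our upper bounds on $V$ apply in particular to exact best replies. Our lower bounds do not use any favourable selection: they hold for *every* acceptable effort under the wages we construct.

## 3. Optimal First-best contracting

Let $V^{FB}(\rho)$ be the supremum of $J_P(W,a)$ over all wages and all acceptable efforts. Clearly $V\le V^{FB}$. Put
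$$\Sigma=B_S+\frac{kS}2,\qquad \ell=\frac\kappa2\int_0^S(a_t-k)^2dt,\qquad\text{so that}\qquad X_S-C=\Sigma-\ell.\tag{3.1}$$
The law of $\Sigma$ does not depend on $a$ and has all exponential moments.

For $\mu>0$, let $g(x)$ be the maximizer of $q\mapsto U_P(x-q)+\mu U_A(q)$. This is Borch's rule [2]. It solves
$$\log U_P'(x-g)-\log U_A'(g)=\log\mu .$$
The derivative of the left side in $g$ lies in $[\underline\gamma,2\bar\gamma]$. Hence $g$ is well defined, and we can choose $\mu$ so that $\mathbb E[u(g(\Sigma))]=1$. Implicit differentiation gives
$$0\le g'\le1-c_0,\qquad c_0=\underline\gamma/(\underline\gamma+\bar\gamma).\tag{3.2}$$

**Lemma 3.1.** *We have $V^{FB}=\mathbb E[U_P(\Sigma-g(\Sigma))]$. This value is attained by the effort $k$ and the wage*
$$W^\circ=\frac{kS}2+g\Big(X_S-\frac{kS}2\Big).$$
*Along any sequence of acceptable pairs with $J_P\to V^{FB}$, we have $\ell\to0$ in probability and*
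$$\mathbb E^a\big|u(W-C)-u(g(\Sigma))\big|\to0.\tag{3.3}$$

*Proof.* Write $q=W-C$ and $f(x,q)=U_P(x-q)+\mu U_A(q)$. For an acceptable pair,
$$\begin{aligned}\mathbb E[U_P(\Sigma-g(\Sigma))]-J_P\ \ge\ &\mathbb E^a\big[f(\Sigma,g(\Sigma))-f(\Sigma,q)\big]\\&+\mathbb E^a\big[U_P(\Sigma-q)-U_P(\Sigma-q-\ell)\big].\end{aligned}$$
Both integrands are nonnegative, and the left side vanishes for $(W^\circ,k)$.

Suppose the left side tends to zero. Since $f$ is continuous and strictly concave in $q$, we get $q-g(\Sigma)\to0$ in probability. The second term then gives $\ell\to0$. Because $\mathbb E^a[u(q)]\le\mathbb E[u(g(\Sigma))]$, the expectation in (3.3) is at most $2\,\mathbb E^a[(u(g(\Sigma))-u(q))^+]$. This tends to zero, as $u(g(\Sigma))$ has a fixed integrable law. ∎

## 4. Optimal contracting under correlated shutdown risk

### 4.1 Main result

The first part of the theorem uses the following assumption.

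**(E)** *Either $A<\infty$, or $A=\infty$ and $u(q)=e^{-\gamma_Aq}$ with $\kappa\gamma_A>1$.*

**Theorem 4.1.** *Let $0<\rho<1$.*

*(i) If $\lambda$ is steep and (E) holds, then $V(\rho)=V^{FB}(\rho)$. More precisely, for every $\varepsilon_0>0$ there is a wage with exponential moments of all orders such that acceptable efforts exist, and each of them gives the principal at least $V^{FB}(\rho)-\varepsilon_0$. No wage attains $V^{FB}(\rho)$ with an acceptable best reply.*

*(ii) If $\lambda$ is mild, then $V(\rho)<V^{FB}(\rho)$.*

Part (i) is proved in Section 4.2 and part (ii) in Section 4.3.

### 4.2 Steep hazards

We first show that a small change in the level of the index can multiply the probability of survival by an arbitrary factor. For a Brownian motion $\omega$ and $0<r_0<r_1$, put
$$F_y=\exp\Big(-\int_{r_0}^{r_1}\lambda(y+\omega_v)\,dv\Big),\qquad\Psi(y;r_0,r_1)=\mathbb E[F_y].$$
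This function is nondecreasing in $y$. It is positive because $\lambda$ is bounded on $[0,\infty)$ and $r_0>0$.

**Lemma 4.2.** *If $\lambda$ is steep, then for every $r>0$,*
$$\limsup_{y\to-\infty}\frac{\Psi(y+r;r_0,r_1)}{\Psi(y;r_0,r_1)}=\infty .$$

*Proof.* We omit $r_0,r_1$ from the notation. Suppose the ratio is bounded near $-\infty$. On $[y_0,\infty)$ it is at most $1/\Psi(y_0)$, so it is bounded on $\mathbb R$. By iteration, for each $m>0$ there is $K_m$ with $\Psi(y+m)\le K_m\Psi(y)$ for all $y$.

Let $\mathbb Q_y$ have density $F_y/\Psi(y)$, and fix $t\in[r_0,r_1]$. The Cameron–Martin formula for the shifts $v\mapsto\pm(v\wedge t)$ and the monotonicity of $\lambda$ give
$$\mathbb E^{\mathbb Q_y}[e^{\omega_t-t/2}]\le\frac{\Psi(y+r_1)}{\Psi(y)}\le K_{r_1},\qquad\mathbb E^{\mathbb Q_y}[e^{-\omega_t-t/2}]\le1 .$$
So there is $R$, independent of $y$ and $t$, with $\mathbb Q_y(|\omega_t|>R)\le1/4$. By Markov's inequality, with $\mathbb Q_y$-probability at least $1/2$ we have $|\omega_t|\le R$ on at least half of $[r_0,r_1]$. At those times
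$$\lambda(y+\omega_t)\ge\lambda(y+R),\qquad\lambda(y+2R+1+\omega_t)\le\lambda(y+R+1).$$
Since $F_y>0$ under $\mathbb Q_y$, the first inequality shows that $\lambda(y+R)<\infty$. Moreover,
$$K_{2R+1}\ge\mathbb E^{\mathbb Q_y}\Big[\frac{F_{y+2R+1}}{F_y}\Big]\ge\frac12\exp\Big(\frac{r_1-r_0}2\big(\lambda(y+R)-\lambda(y+R+1)\big)\Big).$$
As $y$ is arbitrary, $\lambda$ is mild. ∎

**The wage.** Define the noise inferred by a principal who expects the effort $k$, and the agent's cumulative shortfall:
$$x_t=X_t-kt,\qquad\delta_t=\int_0^t(k-a_v)\,dv,\qquad\text{so that}\qquad B=x+\delta .$$
If $A<\infty$, put $p=1$ and $\chi(\zeta)=A\zeta$. If $A=\infty$, put
$$\alpha=k/\gamma_A\in(0,1),\qquad p=1/(1-\alpha),\qquad\chi(\zeta)=\alpha\zeta^2/2 .$$

Fix $\varepsilon\in(0,1)$ and an integer $n\ge2$. Let $\Delta=T/n$, $t_i=i\Delta$, $d=1/n$ and $\theta=n^{-2}$. For $1\le i\le n-1$ and $0\le h<\Delta$, write
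$$\Psi_i^h(y)=\Psi\big(\rho y;\ \bar\rho^2t_i+h,\ \bar\rho^2t_i+\Delta\big).$$
Since $\rho>0$, Lemma 4.2 provides $y_i\le-n-1$ such that
$$\Psi_i^0(y_i+3d)\ge n\theta^{-p}m_i,\qquad\text{where }m_i=\Psi_i^0(y_i+2d).\tag{4.1}$$
By monotone convergence, every sufficiently small $h\in(0,\Delta\wedge n^{-2})$ satisfies
$$\Psi_i^h(y_i+2d)\le2m_i\qquad\text{for all }i.\tag{4.2}$$
Fix such an $h$. When $A=\infty$, we also require $knh\le d$ and $8p^2n^2h\le\min_im_i$.

Let $O_i=\{|x_{t_i}|\le n\}$ and $\zeta_i=\mathbf 1_{O_i}(x_{t_i}-y_i)/h$. The variable $\zeta_i$ is bounded, and at least $1/h$ on $O_i$. Define the penalties
$$\varphi_i=\frac{\theta^p}{m_i}\,\mathbf 1_{O_i}\mathbf 1_{\{S\ge t_{i+1}\}}\exp\Big(-\zeta_i(X_{t_i+h}-X_{t_i})-\frac{\zeta_i^2h}2+h\chi(\zeta_i)\Big),$$
and define the wage $W_n$ by
$$u(W_n)=u(W^\circ+\varepsilon)+\sum_{i=1}^{n-1}\varphi_i.\tag{4.3}$$
The $i$-th penalty is large when the output falls sharply just after $t_i$ and production nevertheless continues until $t_{i+1}$.

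We have $W_n\le W^\circ+\varepsilon$. By (2.2), $|W_n|\le K_n(1+\sup_{t\le S}|X_t|)$ for some constant $K_n$, so $W_n$ has all exponential moments.

The next lemma shows that the weight of a penalty is governed by the shortfall at $t_i$, whatever the agent does afterwards. Put
$$E_i=\exp\big(-\zeta_i(B_{t_i+h}-B_{t_i})-\zeta_i^2h/2\big).$$

**Lemma 4.3.** *For every effort $a$, on the event $O_i$,*
$$\mathbb P^a(S\ge t_i\mid\mathcal F_{t_i})\,\Psi_i^0(y_i+\delta_{t_i})\ \le\ \mathbb E^a\big[E_i\mathbf 1_{\{S\ge t_{i+1}\}}\mid\mathcal F_{t_i}\big]\ \le\ \Psi_i^h(y_i+\delta_{t_i}).$$

*Proof.* Write $t=t_i$. The probability $E_i\cdot\mathbb P^a$ agrees with $\mathbb P^a$ on $\mathcal H_t$. Under it, $\tilde B_v=B_v+\zeta_i((v-t)^+\wedge h)$ and $B'$ are independent $\mathbb H$-Brownian motions, and (2.1) still holds. For $v\in[t,t+\Delta]$ put
$$Y_v=\rho(\tilde B_v-\tilde B_t)+\bar\rho B'_v .$$
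This process is independent of $\mathcal F_t$, and has the law of a Brownian motion on the time interval $[\bar\rho^2t,\bar\rho^2t+\Delta]$. On $O_i$ we have $B_t-\zeta_ih=y_i+\delta_t$. Therefore
$$\xi_v\ge\rho(y_i+\delta_t)+Y_v,\qquad\text{with equality for }v\ge t+h .$$
Keeping only the interval $[t+h,t+\Delta]$ in (2.1) gives the upper bound.

For the lower bound, condition on $\mathcal F_t$. The middle term of the lemma is at least the expectation of the product of
$$\exp\Big(-\int_0^t\lambda(\rho B_v+\bar\rho B'_v)dv\Big)\quad\text{and}\quad\exp\Big(-\int_t^{t+\Delta}\lambda\big(\rho(y_i+\delta_t)+Y_v\big)dv\Big).$$
On $[0,t]$, write $B'_v$ as $(v/t)B'_t$ plus an independent bridge. Both factors are nondecreasing in $B'_t$. Apart from $B'_t$, the first depends only on the bridge and the second only on increments after $t$. Integrate these out. Two nondecreasing functions of one real variable are nonnegatively correlated, which gives the lower bound. ∎

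**Proof of Theorem 4.1(i).**

*Step 1: acceptable efforts exist for large $n$.* The case $A=\infty$ is Lemma 6.1 in the Appendix. If $A<\infty$, let $a=A$ on the intervals $(t_i,t_i+h]$ and $a=k$ elsewhere. Then $\delta\le0$, and the exponential in $\varphi_i$ equals $E_i$. Lemma 4.3 and (4.2) give $\mathbb E^a[\varphi_i]\le2\theta$.

Since $|u'(q-C)|\le e^{\bar\gamma C}|u'(q)|$, equation (4.3) yields
$$D_A(W_n,a)\le\mathbb E^a[u(W^\circ+\varepsilon-C)]+2n\theta\,e^{\bar\gamma\kappa A^2T/2}.$$
We have $n\theta\to0$ and $nh\to0$. The latter implies that $W^\circ-C-g(\Sigma)\to0$ uniformly. The right side thus tends to $\mathbb E[u(g(\Sigma)+\varepsilon)]<1$.

*Step 2: an acceptable effort rarely falls behind.* Let $a$ be any acceptable effort. We claim that
$$u(W_n-C)\ge\sum_i\frac{\theta^p}{m_i}\mathbf 1_{O_i}\mathbf 1_{\{S\ge t_{i+1}\}}E_i.\tag{4.4}$$
The exponential in $\varphi_i$ equals $E_i\exp\int_{t_i}^{t_i+h}(\chi(\zeta_i)-\zeta_ia_v)\,dv$. There are two cases.

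* If $A<\infty$, the integrand is nonnegative and $u(W_n-C)\ge u(W_n)$.
* If $A=\infty$, then $u(W_n-C)=e^{\gamma_AC}u(W_n)$. On $\{S\ge t_{i+1}\}$ we have $\gamma_AC\ge\int_{t_i}^{t_i+h}a_v^2/(2\alpha)\,dv$, and $a^2/(2\alpha)+\alpha\zeta^2/2-\zeta a\ge0$.

This proves (4.4). Take expectations, and apply Lemma 4.3 and (4.1):
$$\sum_{i=1}^{n-1}\mathbb P^a\big(O_i,\ S\ge t_i,\ \delta_{t_i}\ge3d\big)\le\frac1n.\tag{4.5}$$

*Step 3: the principal's payoff.* The estimates in this step are uniform in $n$ and in the acceptable effort. Since $g$ is $1$-Lipschitz and $|a|\le\kappa a^2/4+k$, every effort satisfies
$$W^\circ\le K+|B_S|+C/2\tag{4.6}$$
for a constant $K$. If $A<\infty$, then $C$ is bounded. If $A=\infty$, acceptability and (4.6) bound $\mathbb E^a[e^{\gamma_A(C/2-|B_S|)}]$, and the Cauchy–Schwarz inequality then bounds $\mathbb E^a[e^{\gamma_AC/4}]$. For $t,t'\le S$ we also have
$$|\delta_t-\delta_{t'}|\le k|t-t'|+\sqrt{2kC|t-t'|}.\tag{4.7}$$
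Hence each exponential moment of $\sup_{t\le S}|\delta_t|$ is uniformly bounded. Since $x=B-\delta$, it follows that $\mathbb P^a(\sup_{t\le S}|x_t|>n)\to0$.

By (4.5), with probability tending to one, $\delta_{t_i}<3d$ for every $i\le n-1$ with $t_i\le S$. By (4.7), $\delta_S^+\to0$ in probability.

The function $x-g(x)$ is nondecreasing and $1$-Lipschitz, and $X_S-kS/2=\Sigma-\delta_S$. Therefore
$$X_S-W_n\ge X_S-W^\circ-\varepsilon\ge\Sigma-g(\Sigma)-\delta_S^+-\varepsilon .$$
Since $U_P$ grows at most exponentially, uniform integrability gives
$$\liminf_n\ \inf_{a\text{ acceptable}}J_P(W_n,a)\ge\mathbb E[U_P(\Sigma-g(\Sigma)-\varepsilon)].$$
The right side tends to $V^{FB}$ as $\varepsilon\downarrow0$. By (4.6), $\inf_aD_A(W_n,a)>0$. So for large $n$ the wage $W_n$ has acceptable $\varepsilon'$-best replies for every $\varepsilon'>0$, and $V=V^{FB}$.

*Step 4: the value is not attained.* Suppose an acceptable pair $(W,a)$ attains $V^{FB}$. By Lemma 3.1, $W=W^\circ$ almost surely under $\mathbb P^a$, and $D_A(W,a)=1$.

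The laws of $(S,X)$ under different efforts are equivalent. Indeed, the laws of $X$ are equivalent, and given $X$ a change of effort amounts to a Cameron–Martin shift of $B'$. So $W=W^\circ$ under every effort.

Take the constant effort $k-\eta$, with $0<\eta<2c_0k$. By (3.2),
$$W^\circ-C=g(\Sigma-\eta S)+(\eta-\kappa\eta^2/2)S>g(\Sigma).$$
This effort has disutility less than $1$, so $a$ is not a best reply. ∎

### 4.3 Mild hazards

With a mild hazard, the shutdown carries only a bounded amount of evidence against shirking. The logarithm of the bound is of order $\rho$, which will matter in Section 5.

**Lemma 4.4.** *Let $\lambda$ be mild. Let $a$ and $a'=a-\eta b$ be efforts, where $0<\eta\le k$ and $b$ takes values in $\{0,1\}$. For every nonnegative Borel function $\Phi$ of $(S,X_{\cdot\wedge S})$,*
$$\mathbb E^{a'}[\Phi]\le e^{K\rho}\,\mathbb E^a\Big[\mathcal E\Big(-\eta\int b\,dB\Big)_S\,\Phi\Big],$$
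*where*
$$K=K_0+\frac{k^2T}{2\bar\rho^2},\qquad K_0=T\sup_x\big(\lambda(x)-\lambda(x+kT)\big).$$
*If $\rho=0$, the inequality holds for every $\lambda$, with $e^{K\rho}$ replaced by $1$.*

*Proof.* Fix the path $X$, and let $B$ be the noise computed from $a$. The noise computed from $a'$ is $B+\psi$, where $\psi_t=\eta\int_0^tb_v\,dv\in[0,kT]$. Let $G(r)$ be the expectation of $\Phi$ over $(B',\mathbf e)$ when the index is $\rho B+r\psi+\bar\rho B'$. The conditional expectations of $\Phi$ given $X$ are $G(0)$ under $a$ and $G(\rho)$ under $a'$.

Given the index, $S$ has density $\lambda(\xi_t)\exp(-\int_0^t\lambda(\xi_v)dv)$ on $[0,T)$, and an atom of size $\exp(-\int_0^T\lambda(\xi_v)dv)$ at $T$. Adding $\psi$ to the index does not increase $\lambda(\xi_t)$, and lowers its integral by at most $K_0$. Hence $G(1)\le e^{K_0}G(0)$.

Let $I=\bar\rho^{-1}\int_0^T\dot\psi\,dB'$, a Gaussian variable with variance $\varsigma^2\le k^2T/\bar\rho^2$. Let $\Phi_0$ be the value of $\Phi$ for $r=0$. The Cameron–Martin formula gives $G(r)=\mathbb E[\Phi_0e^{rI-r^2\varsigma^2/2}]$. By Hölder's inequality,
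$$G(\rho)\le G(0)^{1-\rho}\big(G(1)e^{\varsigma^2/2}\big)^\rho\le e^{K\rho}G(0).$$
When $\rho=0$, this comparison is not needed.

Now integrate over $X$, using $d\mathbb P^{a'}/d\mathbb P^a=\mathcal E(-\eta\int b\,dB)_T$. Optional sampling in $\mathbb H$ replaces $T$ by $S$. ∎

**Proof of Theorem 4.1(ii).** Suppose $V=V^{FB}$. Take a sequence of wages with acceptable $(1/n)$-best replies such that $J_P\to V^{FB}$. We omit the index $n$. By Lemma 3.1, $D_A(W,a)\to1$. We shall build a deviation whose disutility stays bounded away from $1$.

Let $\eta=c_0k/2$ and $b^0=\mathbf 1_{\{a\ge(1-c_0/4)k\}}$. Let $\sigma$ be the first time at which $|\int b^0dB|$ reaches $1$. Put
$$b=b^0\mathbf 1_{[0,\sigma]},\qquad a'=a-\eta b,\qquad\beta=\int_0^Sb_t\,dt .$$
Then $a'$ is an effort, and $\mathcal E(-\eta\int b\,dB)\le e^\eta$.

Regard $C$ and $\Sigma=X_S-\int_0^Sa\,dt+kS/2$ as functions of $(S,X_{\cdot\wedge S})$. Let $C'$ and $\Sigma'$ be the same functions for $a'$. Then
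$$\Sigma=\Sigma'-\eta\beta,\qquad C-C'=\kappa\int_0^Sb\,(\eta a-\eta^2/2)\,dt\ge(1-c_0/2)\eta\beta .$$
Put $\Phi=|u(W-C)-u(g(\Sigma))|$. Since $|u'|$ is decreasing and $C-C'\ge0$, we obtain from (3.2)
$$u(W-C')\le u\big(g(\Sigma)+C-C'\big)+\Phi\le u\big(g(\Sigma')+c_0\eta\beta/2\big)+\Phi .$$
By Lemma 4.4 and (3.3), $\mathbb E^{a'}[\Phi]\le e^{K\rho+\eta}\,\mathbb E^a[\Phi]\to0$. With (2.2), this gives
$$D_A(W,a')\le\mathbb E^{a'}\big[u(g(\Sigma'))\,e^{-\underline\gamma c_0\eta\beta/2}\big]+o(1).\tag{4.8}$$

It remains to show that $\beta$ is not small. Fix $r\in(0,T)$. Doob's inequality gives $\mathbb P^a(\sigma<r)\le r$. Since $\ell\to0$ in probability,
$$\mathbb P^a\Big(\int_0^rb_t\,dt<r/2\Big)\le r+\mathbb P(S<r)+o(1).$$
This event depends only on $X$, so its $\mathbb P^{a'}$-probability is at most $e^\eta$ times as large. The law of $S$ is the same under $a'$, and $S>0$. For some fixed small $r$ and all large $n$, we conclude that $\mathbb P^{a'}(\beta\ge r/2)\ge1/2$.

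Under $\mathbb P^{a'}$, the variable $u(g(\Sigma'))$ is positive and has a fixed law with mean $1$. So (4.8) gives $\limsup D_A(W,a')<1$. This contradicts $D_A(W,a)\le(1+1/n)D_A(W,a')$. ∎

## 5. The effect of a weak correlation

### 5.1 The limiting value

In this section $U_A(q)=-e^{-\gamma_Aq}$ and $U_P(q)=-e^{-\gamma_Pq}$, with $\gamma_A,\gamma_P>0$. Put
$$s=\frac{\gamma_P}{\gamma_A+\gamma_P},\qquad\Gamma=s\gamma_A=(1-s)\gamma_P,\qquad z=\frac{\gamma_P+k}{\gamma_A+\gamma_P+k},$$
$$c^{FB}=\frac{k-\Gamma}2,\qquad c^{SB}=c^{FB}-\frac{k\gamma_A^2}{2(\gamma_A+\gamma_P)(\gamma_A+\gamma_P+k)},$$
and
$$\mathcal V(c)=-\big(\mathbb E[e^{-\Gamma cS}]\big)^{1/(1-s)}.$$
The function $\mathcal V$ is strictly increasing and does not depend on $\rho$. For an exponential shutdown time, $\mathcal V(c^{FB})$ and $\mathcal V(c^{SB})$ are the first-best and second-best values of [10], where deterministic intensities are also treated. The new content of the next theorem is the limit.

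**Theorem 5.1.** *For every $\lambda$ we have $V(0)=\mathcal V(c^{SB})$. Moreover,*
$$\lim_{\rho\downarrow0}V(\rho)=\begin{cases}\mathcal V(c^{SB})&\text{if }\lambda\text{ is mild},\\[2pt]\mathcal V(c^{FB})&\text{if }\lambda\text{ is steep and (E) holds}.\end{cases}$$

The main step is an upper bound that is uniform over all wages.

**Lemma 5.2.** *Let $\rho_n\to0$, and suppose that $\lambda$ is mild or that $\rho_n=0$ for all $n$. In the model with correlation $\rho_n$, let $a_n$ be an acceptable $(1/n)$-best reply to a wage $W_n$. Then $\limsup J_P(W_n,a_n)\le\mathcal V(c^{SB})$.*

*Proof.* We omit $n$, and may assume that $D_P=-J_P(W,a)$ stays bounded. Let $\mathbb Q$ have density $e^{-\gamma_A(W-C)}/D_A(W,a)$ with respect to $\mathbb P^a$. For every random variable $N\ge0$, Hölder's inequality and $D_A\le1$ give
$$\mathbb E^a\big[e^{-\Gamma(X_S-C)}N^s\big]\le D_P^{1-s}\,\big(\mathbb E^{\mathbb Q}[N]\big)^s.\tag{5.1}$$

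Let $\mathbb G\subset\mathbb H$ be the progressive enlargement of $\mathbb F$ by $S$. Then $B$ is a $(\mathbb P^a,\mathbb G)$-Brownian motion, and $\mathbb Q$ is equivalent to $\mathbb P^a$. By Girsanov's theorem there is a $\mathbb G$-predictable $Z$ such that $B^{\mathbb Q}=B+\gamma_A\int Z\,dt$ is a $(\mathbb Q,\mathbb G)$-Brownian motion. Every $\mathbb G$-predictable process agrees on $[0,S]$ with an $\mathbb F$-predictable one [7, Lemma 4.4]. We use $Z$ only on $[0,S]$, and take that version.

*Step 1: an approximate incentive constraint.* Fix $\varepsilon\in(0,1)$, and put
$$\eta=k\varepsilon,\qquad b=\mathbf 1_{\{a>0,\ Z<\kappa a-\varepsilon\}},\qquad\beta=\int_0^Sb_t\,dt,\qquad L=\mathcal E\Big(-\eta\int b\,dB^{\mathbb Q}\Big)_S .$$
The process $a'=a-\eta b$ is an effort. By Lemma 4.4,
$$\begin{aligned}\frac{D_A(W,a')}{D_A(W,a)}&\le(1+o(1))\,\mathbb E^{\mathbb Q}\Big[L\exp\Big(\gamma_A\eta\int_0^Sb\,\big(Z-\kappa a+\tfrac{\kappa\eta}2\big)dt\Big)\Big]\\&\le(1+o(1))\,\mathbb E^{\mathbb Q}\big[L\,e^{-\gamma_A\eta\varepsilon\beta/2}\big].\end{aligned}$$
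The left side is at least $1/(1+1/n)$, and $\mathbb E^{\mathbb Q}[L]=1$. Hence $\mathbb E^{\mathbb Q}[L\mathbf 1_{\{\beta>r\}}]\to0$ for each $r>0$. Since $\mathbb E^{\mathbb Q}[1/L]\le e^{\eta^2T}$, the Cauchy–Schwarz inequality gives $\mathbb Q(\beta>r)\to0$.

Apply (5.1) with $N=\mathbf 1_{\{\beta>r\}}$. As $X_S-C\le\Sigma$ and the laws of $\Sigma$ are tight, $\beta\to0$ in $\mathbb P^a$-probability.

*Step 2: the bound.* Let $\nu=k(1-z)$ and $\phi=\nu\mathbf 1_{\{a>0,\ Z\ge\kappa a-\varepsilon\}}$. Apply (5.1) with $N=\mathcal E(\int\phi\,dB^{\mathbb Q})_S$, which has $\mathbb Q$-mean $1$. Collecting the stochastic integrals gives
$$D_P^{1-s}\ge\hat{\mathbb E}\Big[\exp\Big(-\Gamma\int_0^Sf_t\,dt\Big)\Big],\qquad\frac{d\hat{\mathbb P}}{d\mathbb P^a}=\mathcal E\Big(\int(s\phi-\Gamma)\,dB\Big)_S,$$
where
$$f=a-\frac{\kappa a^2}2-\phi Z+\frac{\phi^2}{2\gamma_A}-\frac{(s\phi-\Gamma)^2}{2\Gamma}.$$
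Where $a\le0$, we have $f\le-\Gamma/2\le c^{SB}$. Where $b=1$, we have $f\le c^{FB}$. Everywhere else $\phi=\nu$ and $Z\ge\kappa a-\varepsilon$, and maximizing over $a$ gives
$$f\le\nu\varepsilon+c^{FB}-(1-s)\nu+\frac{\nu^2}2\Big(\kappa+\frac1{\gamma_A+\gamma_P}\Big)=c^{SB}+\nu\varepsilon .$$
Thus
$$\int_0^Sf_t\,dt\le(c^{SB}+\nu\varepsilon)S+(c^{FB}-c^{SB})\beta .$$

The densities of $\hat{\mathbb P}$ are bounded in $L^2$, so $\beta\to0$ in $\hat{\mathbb P}$-probability. Under $\hat{\mathbb P}$, the index $\xi$ is an $\mathbb H$-Brownian motion plus a drift bounded by $\rho_n(\nu+\Gamma)$. The Girsanov density that removes this drift tends to $1$ in $L^2$. So the law of $S$ under $\hat{\mathbb P}$ converges in total variation to its original law. Since $S$ and $\beta$ are bounded,
$$\liminf D_P^{1-s}\ge\mathbb E\big[e^{-\Gamma(c^{SB}+\nu\varepsilon)S}\big].$$
Let $\varepsilon\downarrow0$. ∎

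**Proof of Theorem 5.1.** We can write $B=\rho\xi+\bar\rho\xi^\perp$, where $\xi^\perp$ is a Brownian motion independent of $(\xi,\mathbf e)$. Expectations of exponentials of linear functions of $(B_S,S)$ are therefore continuous in $\rho$.

Here $g$ is affine with slope $s$. Lemma 3.1 gives
$$V^{FB}(\rho)=-\big(\mathbb E[e^{-\Gamma\Sigma}]\big)^{1/(1-s)},$$
which tends to $\mathcal V(c^{FB})$ as $\rho\downarrow0$. The steep case now follows from Theorem 4.1(i).

For the other claims, Lemma 5.2 gives the upper bound. For the lower bound, we use the linear wage of [10]:
$$W=zX_S+\Big(sc^{SB}+\frac{(\gamma_A-k)z^2}2\Big)S+w_\rho .$$
It satisfies
$$W-C=zB_S+\Big(sc^{SB}+\frac{\gamma_Az^2}2\Big)S+w_\rho-\frac\kappa2\int_0^S(a_t-kz)^2dt .$$
Choose $w_\rho$ so that $D_A(W,kz)=1$. Then $kz$ is a best reply, and every acceptable effort equals $kz$ on $[0,S]$.

Using $c^{SB}=kz-(k+\gamma_A)z^2/2-\gamma_P(1-z)^2/2$, we find under this effort
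$$X_S-W=(1-z)B_S+\Big((1-s)c^{SB}+\frac{\gamma_P(1-z)^2}2\Big)S-w_\rho .$$
At $\rho=0$, conditioning on $S$ gives $e^{\gamma_Aw_0}=\mathbb E[e^{-\Gamma c^{SB}S}]$ and $J_P=\mathcal V(c^{SB})$. Continuity in $\rho$ completes the proof. ∎

### 5.2 Model analysis

Under (E), and for every $\rho\in(0,1)$, Theorem 4.1 classifies the usual specifications as follows.

| Shutdown model | Cost of moral hazard |
|---|---|
| First passage of the index | zero |
| $\lambda(x)=\lambda_0e^{-rx}$, with $\lambda_0,r>0$ | zero |
| $\lambda(x)=\lambda_0+(x^-)^r$, with $r>1$ | zero |
| $\lambda(x)=\lambda_0+(x^-)^r$, with $0<r\le1$ | positive |
| Bounded nonincreasing $\lambda$ | positive |

The criterion concerns only the behaviour of $\lambda$ in very bad states. Replacing a steep $\lambda$ by $\lambda\wedge M$ makes moral hazard costly again, however large $M$ is.

The jump in Theorem 5.1 need not be small. With $\gamma_A=\gamma_P=\kappa=1$ and bounded effort, the rate $c$ moves from $c^{SB}=1/6$ to $c^{FB}=1/4$.

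The construction (4.3) uses unlimited liability, as Mirrlees's does, and it uses the fact that the agent does not see the index. We have not treated negative correlation. We also leave open whether a steep hazard gives the first best when $A=\infty$ and (E) fails.

## 6. Appendix

This appendix completes Step 1 of the proof of Theorem 4.1(i). When effort has no common bound, the response that minimizes a penalty is too costly to be used at every checking date. The agent must instead raise his effort as the fall in output develops.

**Lemma 6.1.** *Let $A=\infty$ and $u(q)=e^{-\gamma_Aq}$, with $\kappa\gamma_A>1$. For large $n$, the wage (4.3) has an acceptable effort.*

*Proof.* Fix $i$, and write $t=t_i$ and $\zeta=\zeta_i$. For $v\in[t,t+h]$ put
$$M_v=\theta\exp\Big(-\frac\zeta p(X_v-X_t)-\frac{\zeta^2(v-t)}{2p^2}\Big),\qquad\pi_v=\frac{M_v}{1+M_v}.$$
Let $a_v=\alpha\zeta\pi_v$ on $(t,t+h]$, and $a=k$ outside these intervals. This effort is bounded and nonnegative, so $\delta\le knh\le d$. Since $1/p=1-\alpha$,
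$$\varphi_i=\mathbf 1_{O_i}\mathbf 1_{\{S\ge t_{i+1}\}}\,M_{t+h}^p/m_i .$$
Define the cost factor and the Girsanov density over this interval:
$$\Pi_i=\exp\int_t^{t+h}\frac{a_v^2}{2\alpha}\,dv,\qquad L_i=\exp\Big(\int_t^{t+h}a\,dX-\frac12\int_t^{t+h}a^2dv\Big).$$
With $\Pi=\prod_i\Pi_i\ge1$, we have $e^{\gamma_AC}\le e^{\gamma_AkS/2}\,\Pi$.

Itô's formula gives
$$d\log(1+M)=-\frac{\zeta\pi}p\,dX-\frac{\zeta^2\pi^2}{2p^2}\,dv .$$
Put $r=(1+\alpha)/2$ and $p'=r^2/\alpha>1$. Comparing logarithms, and using $dX=a\,dv+dB$ in the second line, we obtain
$$L_i\,\Pi_i\,(1+M_{t+h})^{p-1}=(1+\theta)^{p-1},\tag{6.1}$$
$$\Pi_i^{p'}(1+M_{t+h})^{rp}=(1+\theta)^{rp}\,\mathcal E\Big(-\int_t^{\cdot}r\zeta\pi\,dB\Big)_{t+h}.\tag{6.2}$$

*The term without penalties.* By (6.2),
$$\mathbb E^a[\Pi_i\mid\mathcal H_t]\le\mathbb E^a[\Pi_i^{p'}\mid\mathcal H_t]\le(1+\theta)^p.\tag{6.3}$$
Hence $\mathbb E^a[(\Pi-1)^{p'}]\le(1+\theta)^{pn}-1\to0$. Since $W^\circ-kS/2\ge g(\Sigma)-d$, Hölder's inequality gives
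$$\mathbb E^a[u(W^\circ+\varepsilon-C)]\le e^{\gamma_A(d-\varepsilon)}\,\mathbb E^a[\Pi\,u(g(\Sigma))]\longrightarrow e^{-\gamma_A\varepsilon}<1.\tag{6.4}$$

*The penalties.* By (6.1), $\Pi_iM_{t+h}^p\le(1+\theta)^{p-1}M_{t+h}/L_i$. Let $\tilde{\mathbb P}$ have density $M_{t+h}/(\theta L_i)$ with respect to $\mathbb P^a$. Then
$$\mathbb E^a[\Pi_i\varphi_i\mid\mathcal F_t]\le\frac{\theta(1+\theta)^p}{m_i}\,\mathbf 1_{O_i}\,\tilde{\mathbb P}(S\ge t_{i+1}\mid\mathcal F_t).\tag{6.5}$$
Under $\tilde{\mathbb P}$, the drift of $X$ on $(t,t+h]$ is $-\zeta/p$. So the drift of $B$ there is $-\zeta+\alpha\zeta(1-\pi)$. Define $Y$ as in Lemma 4.3, from the Brownian part of $B$ under $\tilde{\mathbb P}$. On $O_i$, for $v\in[t+h,t+\Delta]$,
$$\xi_v=\rho(y_i+\delta_t+I)+Y_v,\qquad I=\alpha\zeta\int_t^{t+h}(1-\pi_v)\,dv .$$
We have $1-\pi_v\le M_v^{-1/2}$ and
$$\tilde{\mathbb E}[M_v^{-1/2}\mid\mathcal F_t]=n\,e^{-\zeta^2(v-t)/(8p^2)} .$$
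Since $\zeta\ge1/h$ on $O_i$, it follows that $\tilde{\mathbb E}[I\mid\mathcal F_t]\le8p^2nh$. By the choice of $h$,
$$\tilde{\mathbb P}(I>d\mid\mathcal F_t)\le8p^2n^2h\le m_i .$$
Together with $\delta_t\le d$ and (4.2), this gives, on $O_i$,
$$\tilde{\mathbb P}(S\ge t_{i+1}\mid\mathcal F_t)\le\Psi_i^h(y_i+2d)+m_i\le3m_i .$$
So the right side of (6.5) is at most $3\theta(1+\theta)^p$.

The variable $\varphi_i$ is $\mathcal H_{t_{i+1}}$-measurable, and $\Pi_j$ is $\mathcal F_{t_i}$-measurable for $j<i$. Successive conditioning with (6.3) therefore yields
$$\sum_i\mathbb E^a[e^{\gamma_AC}\varphi_i]\le3e^{\gamma_AkT/2}\,n\theta\,(1+\theta)^{pn}\longrightarrow0 .$$
With (6.4), this shows that $D_A(W_n,a)<1$ for large $n$. ∎
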